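# The Threshold for Balanced Facilities on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ players occupy distinct vertices of an $n$-vertex graph, and let every vertex split one unit of score equally among its nearest players. David and Talmon studied when, in a random graph of expected degree $d$, every placement gives every player $n/k\pm\delta n$. We determine when every placement gives every player $(1+o(1))\,n/k$. For $d=\omega(\log n)$ and $k=o(n)$, this holds with high probability if and only if $k=o(\kappa)$, where
$$\kappa=\max\Big\{\min\Big\{d,\frac nd\Big\},\ \frac{d}{\ln(en/d)}\Big\}.$$
The threshold is not monotone in $d$. For $\sqrt{n\log n}\ll d\ll n$ we find the asymptotic values of the smallest and largest scores at the threshold. For $d=\Theta(\log n)$ with $d\ge(1+\gamma)\ln n$, where $\gamma>0$ is fixed, we prove a different criterion, which depends on the position of $n$ between consecutive powers of $d$.

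## 1 Introduction

In the Voronoi game on a graph [8], each of $k$ players chooses a vertex for a facility. Every vertex is served by its nearest facilities, in equal parts, and a player's *score* is the total amount that the player serves. David and Talmon [6] call a graph *$z$-balanced* if, wherever the facilities stand, all scores are within $z$ of $n/k$, up to rounding. On such a network, servers can be placed with no coordination and still carry similar loads.

The main theorem of [6] states that a random graph of expected degree $d=\Omega(\log n)$ is, with high probability, $\delta n$-balanced for $k=o(d)$ players and any fixed $\delta>0$. Once $k>1/\delta$, the allowed error exceeds the fair share $n/k$, so the theorem does not prevent a player from receiving almost nothing. In this paper we reduce the error to $o(n/k)$ and find for which $k$ this is possible.

The proof in [6] is written out for two players and $d=n^{\epsilon}$. When $d^{i-1}\ll n\ll d^i$, it shows that almost all vertices are tied among all players. This stops being true once $kd^{i-1}$ has order $n$. Beyond that point one has to control how many players share each vertex, for all placements at once.

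The closest technical work concerns the metric dimension of random graphs. Bollobás, Mitsche and Prałat [2, Lemma 2.1] estimate the part of a sphere that is not reached from other sources, uniformly over sets of up to $\log^2 n/\log\log n$ sources. Díaz, Hartle and Moore [7] show how degree fluctuations carry over to spheres when $d=\Theta(\log n)$. Our Lemma 1 follows their method. Other competition processes on random graphs are studied in [1,10]. Work on balanced Voronoi partitions [5,12] seeks one good set of sites, whereas here every set must be good.

**Initial Observations.** Two ways of creating imbalance explain, informally, the formula for $\kappa$.

The first is to crowd a player $v$. As noted in [6], occupying all neighbors of $v$ in a connected graph leaves $v$ with score $1$. We show that occupying a constant fraction of them already does harm, so $k=o(d)$ is needed.

The second is to favor $v$. Choose $t$ neighbors of $v$, and put all rivals on vertices adjacent to none of them. There is room to do so for $t$ up to about $(n/d)\ln(n/k)$. This is comparable to $n/k$ when $k$ reaches $d/\ln(n/d)$. It helps $v$ only if those neighbors would otherwise have been shared, which requires $k$ to have order at least $n/d$.

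Together these suggest the threshold $\kappa$ defined in the abstract, whose order is
$$
\kappa\asymp\begin{cases} d & \text{if } d\le\sqrt n,\\ n/d & \text{if } \sqrt n\le d\le\sqrt{n\ln n},\\ d/\ln(en/d) & \text{if } d\ge \sqrt{n\ln n}.\end{cases}
$$

**Overview of the Paper.** Section 2 fixes notation. In Sections 3 and 4 our theorems assume $d=\omega(\log n)$, and all conclusions hold with high probability.

Theorem 1 shows that the graph is $o(n/k)$-balanced when $k=o(\kappa)$. It follows that $\delta n$-balancedness needs no restriction on $k$ at all (Corollary 1). Theorem 2 is the converse of Theorem 1 for $k=o(n)$. Thus the smaller error is attainable in the whole range $k=o(d)$ of [6] when $d=O(\sqrt n)$, but not when $\sqrt n\ll d\ll n$. Theorem 3 finds the leading constant when $\sqrt{n\log n}\ll d\ll n$.

Section 5 treats $(1+\gamma)\ln n\le d=O(\log n)$. It shows in particular that the hypothesis $d=\Omega(\log n)$ in [6] must be read as $d=\omega(\log n)$, even for two players. Section 6 lists open questions. Standard estimates and two of the proofs are in the appendix.

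## 2 Preliminaries

**General preliminaries.** Asymptotics are for $n\to\infty$, with $d$ and $k\ge2$ depending on $n$. We write *whp* for "with probability tending to $1$", and $x\ll y$ for $x=o(y)$. When a proof splits into cases, we pass to subsequences on which one case applies throughout. A *$p$-random subset* contains each element independently with probability $p$. We put
$$f(m,q)=\frac{1-(1-q)^m}{mq},$$
which is the mean of $1/(1+X)$ for $X\sim\mathrm{Bin}(m-1,q)$ (Fact 2).

**Random graphs.** Throughout, $G\sim G_{n,d}$ has vertex set $V$, and each pair is an edge independently with probability $p=d/n$. (In [6], $p=d/(n-1)$.) The set of neighbors of $v$ is $N(v)$, and it excludes $v$. Let $Q(x)=1-(1-p)^x$. This function is increasing and concave, $Q(0)=0$, and $\frac12\min\{1,px\}\le Q(x)\le px$ for $x\ge1$.

**Facilities, scores, and balancedness.** A *placement* is a set $S$ of $k$ vertices, which we identify with the players. For $w\in V$, let $C_w$ be the set of players nearest to $w$, with $C_w=S$ if no player can reach $w$. The vertex $w$ *gives* $1/|C_w|$ to each member of $C_w$, and $\mathrm{score}(u)$ is the total given to $u$. The graph is *$z$-balanced* if all scores in all placements lie between $\lfloor n/k\rfloor-z$ and $\lceil n/k\rceil+z$. For $k=o(n)$ the rounding is negligible.

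A shortest path from $S$ to a vertex contains only one player. Hence edges inside $S$ do not affect scores. For the same reason, adding edges between a player $v$ and $V\setminus S$ cannot lower what a vertex gives to $v$, and cannot raise what it gives to anyone else.

**Exploring a placement.** Fix $S$. Let $L_i$ be the set of vertices at distance $i$ from $S$, and let $U_i=V\setminus(L_0\cup\dots\cup L_i)$. For $u\in S$ define
$$A_i(u)=\{w\in L_i:u\in C_w\},\qquad B_i(u)=\{w\in L_i:C_w=\{u\}\},\qquad s_i(u)=\sum_{w\in A_i(u)}\frac1{|C_w|}.$$
At *stage $i$* we have exposed all pairs with an end in $L_0\cup\dots\cup L_{i-1}$. This determines $L_i$ and the sets $C_w$ for $w\in L_i$. Given stage $i$, the sets $R_w=N(w)\cap L_i$, for $w\in U_i$, are independent $p$-random subsets of $L_i$. A vertex $w\in U_i$ lies in $L_{i+1}$ exactly when $R_w\neq\emptyset$, and then
$$C_w=\{u:R_w\cap A_i(u)\ne\emptyset\}.$$

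**All placements at once.** Let $H=k\ln(en/k)$. There are at most $e^H$ placements, and $H\ge\ln n$. An event concerning a fixed placement holds *with overwhelming probability* if it fails with probability $e^{-\omega(H)}$. Such an event holds whp for all placements and players simultaneously.

All error terms below are uniform in the placement. The lemmas of Section 3 are conditional on a stage satisfying their hypotheses. We use global properties of $G$ (Fact 4) only to verify these hypotheses, and never condition on them.

## 3 Few Players

In this section we show that random graphs are balanced below the threshold.

**Theorem 1.** *Let $G\sim G_{n,d}$, let $d=\omega(\log n)$, and let $k=o(\kappa)$. Then whp every player in every placement has score $(1+o(1))\,n/k$. That is, $G$ is $o(n/k)$-balanced for $k$ players.*

The exploration has three phases. In the first, the sets $A_i(u)$ grow by a factor of about $d$ per layer and contribute little score. Then comes a deciding layer, whose vertices may be shared by any number of players. Finally, the scores earned in that layer force the remaining vertices to be divided evenly. We prove one lemma for each phase.

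**Lemma 1 (Growth).** *Let $K\ge1$ be a constant, $d\ge8$, $1/d\le\eta\le1$, and $kd^j\le\theta n$. Suppose that at stage $1$ we have $|A_1(u)|\le Kd$ for all $u$. Then, with probability $1-O(k)e^{-\Omega(\eta^2d^2)}$, for all $u$ and $1\le i\le j$,*
$$\frac{|A_i(u)|}{d^i}\le\frac{|A_1(u)|}{d}+\eta,\qquad \frac{|B_i(u)|}{d^i}\ge\frac{|B_1(u)|}{d}-\eta-O(\theta).$$
*The implied constants depend only on $K$.*

*Proof.* Condition on stage $i<j$, and suppose that $|A_l(u)|\le(K+1)d^l$ for all $u$ and $l\le i$. Then $|A_{i+1}(u)|$ is binomial with mean at most $d|A_i(u)|$. The set $B_{i+1}(u)$ contains every $w\in U_i$ for which $R_w$ is a single element of $B_i(u)$. The number of such $w$ is binomial with mean
$$|U_i|\,|B_i(u)|\,p(1-p)^{|L_i|-1}\ \ge\ d|B_i(u)|-O\Big(\frac{kd^{i+1}}n\Big)d^{i+1}.$$
Both means are at most $(K+1)d^{i+1}$. By Fact 1, the probability that one of these $2k$ binomials deviates from its mean by $\eta2^{-i}d^{i+1}$ is at most
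$$4k\exp\Big(-\frac{\eta^24^{-i}d^{i+1}}{3(K+1)}\Big)\le4k\exp\Big(-\frac{i\,\eta^2d^2}{12(K+1)}\Big).$$
Sum these probabilities over $i\ge1$. The lemma follows by induction, since $\sum_i\eta2^{-i}\le\eta$ and $\sum_{i<j}kd^{i+1}/n\le2\theta$. ∎

If $k=o(d)$ and $d\ge\ln n$, then $H=o(d^2)$. In that case Lemma 1 holds with overwhelming probability for some $\eta=o(1)$.

**Lemma 2 (The deciding layer).** *Let $a\ge1$, $q=Q(a)$, $\mu=kq$ and $\pi=1-(1-q)^k$, and assume $nq=\omega(H)$. Suppose that at stage $r-1$ we have $|U_{r-1}|=(1-o(1))n$ and, for some positive $\eta=o(1)$:*

- *(a) $|A_{r-1}(u)|\le(1+\eta)a$ for every $u$;*
- *(b) $|B_{r-1}(u)|\ge(1-\eta)a$ for all but at most $\eta k$ players $u$;*
- *(c) every $A_{r-1}(u)$ contains at least $(1-\eta)a$ vertices $x$ with $|C_x|\le1+\eta\mu$.*

*Then, with overwhelming probability, $s_r(v)=(1+o(1))\,\pi n/k$ for every player $v$.*

*Proof.* We drop the index $r-1$ from $A$ and $B$. Fix a player $v$ and a vertex $w\in U_{r-1}$. Let $R=R_w$, and let $Y$ be the contribution of $w$ to $s_r(v)$. Write $f=f(k,q)$, so that $qf=\pi/k$. We first show that $\mathbb EY=(1+o(1))qf$.

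*Upper bound.* For each $u\neq v$ satisfying the inequality in (b), choose a subset of $B(u)$ of size $b=\lceil(1-\eta)a\rceil$. Let $X$ count the chosen subsets that meet $R$. Then $X\sim\mathrm{Bin}(m-1,q')$ with $(1-\eta)k\le m\le k$ and $q'=Q(b)$. By (a), $b\le(1+\eta)a$, so concavity gives $|q'-q|\le\eta q$. By Fact 2,
$$\mathbb E\frac1{1+X}=(1+o(1))f.\tag{1}$$
Let $Z$ indicate that $R$ meets $A(v)$. The chosen subsets are disjoint from $A(v)$, so $Z$ and $X$ are independent. Moreover,
$$Y\le\frac Z{1+X},\qquad \mathbb EZ\le(1+\eta)q.\tag{2}$$
Hence $\mathbb EY\le(1+o(1))qf$.

*Lower bound.* Let $A'\subseteq A(v)$ be the set of vertices described in (c), in a fixed order. It meets $R$ with probability at least $(1-\eta)q$. Condition on $x$ being the first element of $A'$ that lies in $R$. This does not change the law of $X$.

Let $X'$ count the players $u\ne v$ for which $A(u)$ meets $R\setminus\{x\}$. Then $X'\ge X$ and $|C_w|\le1+\eta\mu+X'$. Under the conditioning, $\mathbb EX'\le(k-1)(1+\eta)q$. So $D=\eta\mu+X'-X$ is nonnegative, and
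$$\mathbb ED\le\eta\mu+(k-1)(1+\eta)q-(k-1-\eta k)(1-\eta)q\le4\eta\mu.$$
We have $Y\ge1/(1+X+D)\ge1/(1+X)-D$. Applying (1) to the last expression, and Jensen's inequality to the middle one, shows that the conditional mean of $Y$ is at least
$$\max\Big\{(1-o(1))f-4\eta\mu,\ \frac1{1+(1+2\eta)\mu}\Big\}.$$
By Fact 2, $1/(1+\mu)\le f\le1/\mu$. If $\mu\le\eta^{-1/3}$, the first term is $(1-o(1))f$. Otherwise the second term is at least $(1-o(1))f$. Thus $\mathbb EY\ge(1-o(1))qf$ unconditionally.

*Concentration.* The contributions of different vertices $w$ are independent and satisfy (2). Apply Fact 3 with $\sigma=2q$ and $\xi=(H/(nq))^{1/4}=o(1)$. With overwhelming probability, $s_r(v)$ differs from its mean by $O(\xi nq/(1+\mu))=o(nqf)$. ∎

**Lemma 3 (The remaining vertices).** *Let $k=o(n)$, and let $b$ be an integer with $pb\to\infty$. Suppose that at stage $r$ we have $s_r(u)\ge b$ for all $u$. Then, with overwhelming probability, the vertices of $U_r$ give $|U_r|/k+o(n/k)$ in total to each player.*

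*Proof.* For every set $T$ of players,
$$\Big|\bigcup_{u\in T}A_r(u)\Big|\ge\sum_{u\in T}s_r(u)\ge b|T|.$$
By Hall's theorem there are pairwise disjoint sets $P(u)\subseteq A_r(u)$ of size $b$. A vertex $w\in U_r$ has a neighbor in $P(u)$ with probability $q=Q(b)=1-o(1)$, and in that case $u\in C_w$.

Fix a player $v$. A vertex with a neighbor in $P(v)$ gives $v$ at least $1/k$. Since $H=o(n)$, Fact 1 shows that with overwhelming probability there are $|U_r|-o(n)$ such vertices. This is the lower bound.

Let $X_w$ count the players $u\ne v$ for which $w$ has a neighbor in $P(u)$. Then $w$ gives $v$ at most $1/(1+X_w)$, also when $w\notin L_{r+1}$. The $X_w$ are independent with law $\mathrm{Bin}(k-1,q)$, and $f(k,q)\le1/(kq)$. Fact 3, with $\sigma=1$ and $\xi=(H/n)^{1/4}$, gives the upper bound. ∎

*Proof of Theorem 1.* Since $\kappa\le d$, we have $k=o(d)$. By the definition of $\kappa$, we may assume that either $kd=o(n)$ or $k\ln(en/d)=o(d)$. In the first situation put $\theta=\sqrt{k/d}+2kd/n$. In the second put $\theta=\sqrt{k/d}$, and note that
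$$H=k\ln(en/d)+k\ln(d/k)=o(d).$$
In both situations $\theta\to0$, $\theta d/k\to\infty$ and $k<\theta n$. Define $r\ge1$ by
$$kd^{r-1}<\theta n\le kd^r.$$

We apply Lemma 2 with $a=d^{r-1}$, so that $nq\ge\frac12\min\{n,d^r\}$. If $r\ge2$, this is $\omega(H)$, because $H=o(n)$ and $H=o(d^2)$. The value $r=1$ occurs only in the second situation, where $H=o(d)$. So $nq=\omega(H)$ always.

We now check (a)–(c). By Fact 4, whp $|A_1(u)|=(1+o(1))d$ in all placements. Let $\Lambda$ be the largest number of common neighbors of two vertices. If $r\ge2$, then $kd<\theta n$, and Fact 4 gives
$$k\Lambda\le2\theta d+9k\ln n.\tag{3}$$

**Case 1.** Let $r=1$. Then $A_0(u)=B_0(u)=\{u\}$, and (a)–(c) are immediate.

**Case 2.** Let $r\ge2$, and let $d\le n^{0.4}$ or $k\le d/\ln^2n$. Then $k\Lambda=o(d)$, by the bound $\Lambda\le10$ of Fact 4 or by (3), respectively. Hence $|B_1(u)|\ge|A_1(u)|-k\Lambda=(1-o(1))d$. By Lemma 1, both $|A_i(u)|$ and $|B_i(u)|$ are $(1+o(1))d^i$ for all $u$ and all $i\le r-1$. This gives (a)–(c).

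**Case 3.** Let $r\ge2$, $d>n^{0.4}$ and $k>d/\ln^2n$. Then $kd^2\ge n$, so $r=2$ and (a) holds. Also $\mu\ge\frac k2\min\{1,d^2/n\}\ge n^{0.1}$. By (3),
$$\sum_{x\in A_1(u)}(|C_x|-1)\le k\Lambda=O(d\ln n).$$
For $\eta\ge n^{-0.01}$, Markov's inequality shows that only $o(d)$ vertices $x\in A_1(u)$ have $|C_x|>1+\eta\mu$. This gives (c) when $\eta\to0$ slowly enough.

For (b), note that $|L_1|\sim\mathrm{Bin}(n-k,Q(k))$ has mean $(1-o(1))kd$, since $kp\to0$. As $kd=\omega(H)$, with overwhelming probability $|L_1|\ge(1-o(1))kd$. Then
$$\sum_u|B_1(u)|\ge2|L_1|-\sum_u|A_1(u)|\ge(1-o(1))kd.$$
Each term on the left is at most $(1+o(1))d$, so (b) follows.

In all three cases, the layers before $L_r$ contain $O(kd^{r-1})=o(n)$ vertices and give each player $O(d^{r-1})=o(n/k)$. Lemma 2 yields $s_r(u)=(1+o(1))\pi n/k$ for all $u$. Summing over $u$ gives $|U_r|=(1-\pi+o(1))n$.

Finally, $\pi\ge1-e^{-kd^r/n}\ge\theta/2$. So Lemma 3 applies with $b=\lfloor\theta n/(4k)\rfloor$, for which $pb\to\infty$. Every score therefore equals
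$$\pi\frac nk+(1-\pi)\frac nk+o\Big(\frac nk\Big).\qquad∎$$

**Corollary 1.** *Let $d=\omega(\log n)$ and fix $\delta>0$. Then whp $G$ is $\delta n$-balanced for every number of players $k\le n$ simultaneously.*

*Proof.* Since $\kappa\to\infty$, Theorem 1 covers all $k\le k_0=\lceil2/\delta\rceil+1$. Removing a player never lowers another player's score. So for $k>k_0$ every score is at most $2n/k_0\le\delta n$, and $n/k\le\delta n$ as well. ∎

## 4 Many Players

Next we show that the range of $k$ in Theorem 1 cannot be enlarged.

**Theorem 2.** *For every $c>0$ there is $\delta>0$ such that the following holds. If $d=\omega(\log n)$ and $c\kappa\le k=o(n)$, then whp $G\sim G_{n,d}$ is not $\delta n/k$-balanced for $k$ players.*

The proof makes the two initial observations precise. For the first, we avoid computing the score of the crowded player. We give that player fresh edges until all players are symmetric, and measure how much is gained.

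**Lemma 4 (Crowding a player).** *Fix $c\in(0,1]$ and $\gamma>0$. If $d\ge(1+\gamma)\ln n$ and $cd\le k=o(n)$, then whp $G$ is not $\delta n/k$-balanced, where $\delta>0$ depends only on $c$.*

*Proof.* Fix a vertex $v$. If $k\ge2d$, then whp $G$ is connected and some placement contains $v$ and all its neighbors. There $v$ has score $1=o(n/k)$. So assume $k<2d$.

*The placement.* Put $p''=cp/2$, and define $p'$ by $(1-p')(1-p'')=1-p$. Generate $N(v)$ as the union of independent sets $N'$ and $N''$, which are $p'$-random and $p''$-random. Whp $|N''|<k$. Condition on such an $N''$, and fix a placement $S\supseteq N''\cup\{v\}$.

Let $N^*$ be a fresh $p''$-random subset of $V\setminus S$, and obtain $G^+$ from $G$ by joining $v$ to $N^*$. In $G^+$, the pairs not inside $S$ are edges independently with probability $p$. The $k$ scores in $G^+$ are therefore exchangeable, and $v$ is their unique maximizer with probability at most $1/k=o(1)$. So whp some $u\ne v$ satisfies
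$$\mathrm{score}_G(u)\ge\mathrm{score}_{G^+}(u)\ge\mathrm{score}_{G^+}(v).$$
It remains to show that whp
$$\mathrm{score}_{G^+}(v)-\mathrm{score}_G(v)=\Omega(n/k),\tag{4}$$
with a constant depending only on $c$. Then two scores in $G$ differ by $\Omega(n/k)$.

*The gain.* Obtain $G^*$ from $G$ by adding a new vertex $v^*$, adjacent to $N^*$ and hosting an extra player. All sets below refer to $G^*$. Call $w$ *gained* if $C_w$ contains $v^*$, does not contain $v$, and contains $X_w\ge1$ other players. A gained vertex gives $v$ nothing in $G$, and gives it $1/(1+X_w)$ in $G^+$.

Let $\theta>0$ be a small constant depending on $c$. Define $r\ge1$ by $kd^{r-1}<\theta n\le kd^r$, and put $\lambda=d^r/n$. Then $\theta/k\le\lambda\le\theta/c\le1/6$.

Suppose first that $r\ge2$, so that $kp<\theta$. Each $|A_1(u)|$ is binomial with mean at most $d$. For $u\ne v$, each $|B_1(u)|$ is binomial with mean at least $(n-k)p''(1-p)^k\ge cd/3$. By Fact 1, whp all the former are at most $2d$ and all the latter are at least $cd/4$. After stage $1$ only pairs inside $V\setminus S$ are exposed, so Lemma 1 applies to $G^*$. With $\eta=c/20$ and $\theta$ small, it shows that whp
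$$|A_{r-1}(u)|\le3d^{r-1}\ \text{ for all }u,\qquad|B_{r-1}(u)|\ge\tfrac c8d^{r-1}\ \text{ for }u\ne v,\qquad|U_{r-1}|\ge\tfrac n2.$$

Condition on such a stage $r-1$. For $w\in U_{r-1}$, let $E_w$ be the event that $w$ has a neighbor in $B_{r-1}(v^*)$ and none in $A_{r-1}(v)$. On $E_w$, let $X_w=|C_w|-1$. The displayed bounds give
$$\Pr[E_w]=\Omega(\lambda),\qquad\mathbb E[X_w\mid E_w]\le3k\lambda,\qquad\Pr[X_w\ge1\mid E_w]=\Omega(1).$$
For the last estimate, use the disjoint sets $B_{r-1}(u)$ with $u\in S\setminus\{v\}$, and $k\lambda\ge\theta$. The same three estimates hold when $r=1$: then $\lambda=p$, $\Pr[E_w]=p''(1-p')$, and $X_w\sim\mathrm{Bin}(k-1,p)$ given $E_w$.

Let $Y_w=1/(1+X_w)$ if $E_w$ holds and $X_w\ge1$, and let $Y_w=0$ otherwise. By the Cauchy–Schwarz inequality,
$$\mathbb EY_w\ge\Pr[E_w]\,\frac{\Pr[X_w\ge1\mid E_w]^2}{\mathbb E[1+X_w\mid E_w]}=\Omega\Big(\frac\lambda{1+3k\lambda}\Big)=\Omega\Big(\frac1k\Big).$$
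The $Y_w$ are independent, and their sum is at most the left side of (4). Since $n/k\to\infty$, Fact 1 proves (4). ∎

**Lemma 5 (Favoring a player).** *Let $k\le d=o(n)$ and $kp=\Omega(1)$. Let $0\le t\le d/4$ be an integer with $n(1-p)^t=\omega(k)$. Then whp some player in some placement has score at least*
$$\big(1-e^{-d^2/(2n)}-o(1)\big)\frac nk+\big(1-f(k,p)\big)\,t.$$

*Proof.* Fix $v$ and expose $N(v)$, which whp has size $(1+o(1))d$. Choose $T\subseteq N(v)$ of size $t$. Expose the pairs between $T$ and $W=V\setminus(N(v)\cup\{v\})$. The number of vertices of $W$ with no neighbor in $T$ is binomial with mean $\omega(k)$. So whp we can place the other $k-1$ players on such vertices. All pairs avoiding $T\cup\{v\}$ are still unexposed.

Put $f=f(k,p)$ and $\pi=Q(k)$, so that $df=\pi n/k$. Three disjoint sets contribute to the score of $v$.

1. The set $T$ gives exactly $t$.
2. The vertices of $N(v)\setminus T$ give independent amounts in $[0,1]$ with mean $f$. By Fact 1, their total is whp $\pi n/k-ft+o(n/k)$.
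3. A vertex of $W\setminus S$ with no neighbor in $S$ and a neighbor in $N(v)\setminus T$ gives at least $1/k$. These events are independent, each with probability at least $(1-\pi)(1-e^{-pd/2})$. So whp these vertices give at least $(1-\pi-e^{-d^2/(2n)}-o(1))n/k$.

Adding the three amounts proves the lemma. ∎

*Proof of Theorem 2.* Assume $c\le1$, and choose $c_1\in(0,c)$ with $e^{-c/(2c_1)}\le c^2/100$.

**Case 1.** Let $k\ge c_1d$. Then Lemma 4 applies.

**Case 2.** Let $k<c_1d$. Then $k\ge c\kappa$ forces both $kp\ge c$ and $k\ge cd/\ln(en/d)$. The latter, with $k=o(n)$, implies $d=o(n)$. Take $t=\lfloor cn/(4k)\rfloor\le d/4$. Then $2pt\le\frac12\ln(en/d)$, so
$$n(1-p)^t\ge ne^{-2pt}\ge\sqrt{nd/e}=\omega(k),$$
and Lemma 5 applies. We have $d^2/n=kp\cdot d/k\ge c/c_1$. For $X\sim\mathrm{Bin}(k-1,p)$,
$$1-f(k,p)\ge\tfrac12\Pr[X\ge1]\ge\tfrac12(1-e^{-c/2})\ge c/8.$$
So whp some score is at least $(1+c^2/32-c^2/100-o(1))\,n/k$. ∎

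In dense graphs the placement of Lemma 5 is asymptotically the worst one. This yields the leading constant. The proof is in Appendix B.

**Theorem 3.** *Let $\sqrt{n\log n}\ll d\ll n$, and let $k=(\alpha+o(1))\,d/\ln(n/d)$ for a constant $\alpha>0$. Then whp, over all placements on $G\sim G_{n,d}$, the smallest score is $(1+o(1))\,n/k$ and the largest is $(1+\alpha+o(1))\,n/k$.*

*Remark.* In this range, for fixed $\delta>0$, the graph is whp $\delta n/k$-balanced if $\delta>\alpha$, and whp not if $\delta<\alpha$. Balance fails because a player can be overloaded. Every player still receives an asymptotically full share.

## 5 Logarithmic Degrees

When $d=\Theta(\log n)$, degrees differ by constant factors, and these factors persist in the sizes of spheres [7]. Balance then survives only if almost every vertex is tied among almost all players. The next theorem, proved in Appendix B, says when this happens.

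**Theorem 4.** *Fix $\gamma,K>0$. Let $(1+\gamma)\ln n\le d\le K\ln n$ and $2\le k=o(d)$. Define the integer $r$ by $d^r\le n<d^{r+1}$, and put $\rho=n/d^r$.*

1. *If $k=o(\rho)$ and $\rho=o(d)$, then whp $G\sim G_{n,d}$ is $o(n/k)$-balanced.*
2. *If $k\ge c\rho$ or $\rho\ge cd$ for a constant $c>0$, then there is a constant $\delta>0$ such that whp $G$ is not $\delta n/k$-balanced.*

The remaining values $cd\le k=o(n)$ are unbalanced by Lemma 4.

*Remark.* Fix any $K>1$, and let $r=\lfloor\ln n/\ln(K\ln n)\rfloor$ and $d=n^{1/r}$. Then $d=(K+o(1))\ln n$ and $\rho=1$. By Theorem 4, there is $\delta>0$ such that whp $G$ is not $\delta n$-balanced for two players. So $\omega(\log n)$ cannot be replaced by $\Omega(\log n)$ in Theorem 1 or Corollary 1, and Theorem 1 of [6] fails at these degrees.

## 6 Outlook

Three questions remain open.

**Leading constants for sparse graphs.** For $d\le\sqrt n$ and $k\sim\alpha d$, Lemma 4 gives an imbalance of order $n/k$ but does not identify the extreme scores. Is there an analogue of Theorem 3?

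**The ends of the range.** We have not treated $d=(1+o(1))\ln n$. Nor have we treated errors of order $n/k$ when $k=\Theta(n)$, where the rounding in the definition matters.

**Certificates.** David and Talmon give efficient certificates of $\delta n$-balancedness for certain degrees. Can $o(n/k)$-balancedness of a random graph be certified in polynomial time throughout the range of Theorem 1?

## References

1. T. Antunović, Y. Dekel, E. Mossel and Y. Peres. Competing first passage percolation on random regular graphs. arXiv:1109.2575, 2011.
2. B. Bollobás, D. Mitsche and P. Prałat. Metric dimension for random graphs. arXiv:1208.3801, 2012.
3. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *J. Amer. Statist. Assoc.*, 67:429–431, 1972.
5. J. Conroy, M. Daneshvaramoli, C. Musco, C. Musco and J. Spalding-Jamieson. Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667, 2026.
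6. R. David and N. Talmon. Balanced facilities on random graphs. arXiv:1706.01347, 2017.
7. J. Díaz, H. Hartle and C. Moore. The metric dimension of sparse random graphs. arXiv:2504.21244, 2025.
8. C. Dürr and N. K. Thang. Nash equilibria in Voronoi games on graphs. In *Proceedings of ESA 2007*, pages 17–28.
9. P. Erdős and A. Rényi. On random graphs I. *Publ. Math. Debrecen*, 6:290–297, 1959.
10. S. R. Etesami and T. Başar. Complexity of equilibrium in diffusion games on social networks. arXiv:1403.3881, 2014.
11. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.
12. S. Honiden, M. E. Houle and C. Sommer. Balancing graph Voronoi diagrams. In *Proceedings of ISVD 2009*, pages 183–191.

## Appendix A. Useful Facts

**Fact 1 (Chernoff and Bernstein; see [3, Chapter 2]).** *Let $Y$ be a sum of independent nonnegative random variables $Y_i$.*

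1. *If $Y_i\le1$, $\mathbb EY\le m$ and $0<\xi\le1$, then $\Pr[|Y-\mathbb EY|\ge\xi m]\le2e^{-\xi^2m/3}$.*
2. *If $\sum_i\mathbb EY_i^j\le\frac{j!}2\nu h^{j-2}$ for all integers $j\ge2$, then $\Pr[|Y-\mathbb EY|\ge t]\le2e^{-t^2/(2\nu+2ht)}$ for $t>0$.*

The identity behind the next fact is classical; see [4].

**Fact 2.** *Let $X\sim\mathrm{Bin}(m-1,q)$ with $m\ge1$ and $q>0$. Then*
$$\frac1{1+mq}\le\mathbb E\frac1{1+X}=f(m,q)\le\frac1{mq},\qquad\mathbb E\frac1{(1+X)^j}\le\frac{j!}{(mq)^j}\quad(j=1,2,\dots).$$
*Changing $m$ and $q$ by factors $1+o(1)$ changes $f(m,q)$ by a factor $1+o(1)$.*

*Proof.* Shifting the index in the binomial sum gives
$$\mathbb E\frac1{(X+1)\cdots(X+j)}=\frac{\Pr[\mathrm{Bin}(m-1+j,q)\ge j]}{m(m+1)\cdots(m+j-1)\,q^j}.$$
The case $j=1$ is the formula for the mean. The moment bound follows from $(X+1)\cdots(X+j)\le j!\,(X+1)^j$. The lower bound is Jensen's inequality. The last claim holds because, in each of $m$ and $q$, the function $1-(1-q)^m$ is nondecreasing, concave, and zero at zero. ∎

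**Fact 3.** *Let $Y$ be a sum of at most $n$ independent variables with $0\le Y_i\le Z_i/(1+X_i)$. Here $X_i\sim\mathrm{Bin}(m-1,q)$, and $Z_i$ is an indicator independent of $X_i$ with $\mathbb EZ_i\le\sigma$. Put $M=\max\{1,mq\}$. Then for $0<\xi\le1$,*
$$\Pr\big[|Y-\mathbb EY|\ge\xi\sigma n/M\big]\le2e^{-\xi^2\sigma n/6}.$$

*Proof.* By Fact 2, $\mathbb EY_i^j\le\sigma j!\,M^{-j}$. Apply the second part of Fact 1 with $\nu=2\sigma n/M^2$ and $h=1/M$. ∎

**Fact 4.** *Fix $\gamma,K>0$. The following hold whp in $G\sim G_{n,d}$.*

1. *If $d=\omega(\log n)$, all degrees are $(1+o(1))d$.*
2. *Any two vertices have at most $2d^2/n+9\ln n$ common neighbors. They have at most $(1+o(1))d^2/n$ if $d^2/n=\omega(\log n)$, and at most $10$ if $d\le n^{0.4}$.*
3. *If $d\ge(1+\gamma)\ln n$, then $G$ is connected and all degrees are $\Theta(d)$.*
4. *If $\ln n\le d\le K\ln n$, there are vertices $u,v$ with $\deg u-\deg v=\Omega(d)$.*

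*Proof.* Item 1 and the first two bounds of item 2 follow from Fact 1 and a union bound. The third bound fails with probability at most $n^2(np^2)^{11}\le n^{-0.2}$. For item 3, see [9] and [7, Lemma 4.6].

For item 4, fix $\lfloor\sqrt n\rfloor$ vertices. Their numbers of neighbors among the other vertices are independent binomials with mean $(1-o(1))d$. By Stirling's formula, for a small constant $\epsilon=\epsilon(K)>0$, each is at least $(1+\epsilon)d$ with probability at least $e^{-\epsilon^2d}\ge n^{-1/4}$. So whp one of them is. A fixed vertex $v$ whp has degree $(1+o(1))d$. ∎

## Appendix B. Missing Proofs

### B.1 Proof of Theorem 3

Put $\mu=kp$. The hypotheses give $k=o(d)$, $\mu\to\infty$ and $H=(\alpha+o(1))d$.

*The smallest score.* By Fact 4, whp every player $v$ in every placement satisfies
$$|A_1(v)|=(1+o(1))d,\qquad\sum_{w\in A_1(v)}|C_w|\le(1+o(1))\Big(d+\frac{kd^2}n\Big)=(1+o(1))\mu d.$$
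The Cauchy–Schwarz inequality gives $s_1(v)\ge(1-o(1))d/\mu=(1-o(1))n/k$. Since the average score is $n/k$, this determines the smallest score. It also gives $|U_1|=o(n)$. By Lemma 3, whp $\mathrm{score}(v)=s_1(v)+o(n/k)$ for all placements and players.

*The largest score, from above.* Given $A_1(v)$, the variable $s_1(v)$ is a sum of $|A_1(v)|$ independent copies of $1/(1+X)$, where $X\sim\mathrm{Bin}(k-1,p)$. By Fact 2,
$$\mathbb E\,e^{\tau\mu/(1+X)}\le\frac1{1-\tau}\qquad\text{for all }0<\tau<1.$$
Fix $\tau<1$. Applying this bound with a slightly larger parameter shows that $e^{\tau\mu/(1+X)}$ is uniformly integrable. Since $\mu/(1+X)\to1$ in probability, the expectation tends to $e^\tau$.

Now fix $\beta>\alpha$, and choose $\tau<1$ with $\tau\beta>\alpha$. Given $A_1(v)$ of size $(1+o(1))d$, Markov's inequality applied to $e^{\tau\mu s_1(v)}$ yields
$$\Pr\big[s_1(v)\ge(1+\beta)n/k\big]\le e^{(\tau+o(1))d-\tau(1+\beta)d}=e^{-(\tau\beta-o(1))d}.$$
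There are at most $ke^H=e^{(\alpha+o(1))d}$ choices of a placement and a player. So whp no score exceeds $(1+\beta+o(1))n/k$.

*The largest score, from below.* Fix $0<\beta<\alpha$, and let $t=\lfloor\beta n/k\rfloor=o(d)$. Then
$$n(1-p)^t=n(d/n)^{\beta/\alpha+o(1)}=\omega(d).$$
Also $f(k,p)\le1/\mu\to0$ and $d^2/n\to\infty$. By Lemma 5, whp some score is at least $(1+\beta-o(1))n/k$.

Letting $\beta\to\alpha$ in both bounds completes the proof. ∎

### B.2 Proof of Theorem 4

By Fact 4, whp all degrees are $\Theta(d)$, and any two vertices have at most $10$ common neighbors. Since $k=o(d)$, both $|A_1(x)|$ and $|B_1(x)|$ equal $\deg x+o(d)$ for every player $x$ in every placement. Given $\ell$ with $kd^\ell=o(n)$, Lemma 1 then shows that whp, in all placements,
$$|A_i(x)|,\ |B_i(x)|=(\deg x+o(d))\,d^{i-1}\qquad(1\le i\le\ell).\tag{5}$$
In particular, the layers up to $L_\ell$ give each player $O(d^\ell)=o(n/k)$, and $|U_\ell|=(1-o(1))n$.

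**Part 1.** Here $kd^r=kn/\rho=o(n)$, so we may take $\ell=r$. By (5), $s_r(x)\ge|B_r(x)|=\Omega(d^r)$ for every player $x$. Since $pd^r=d/\rho\to\infty$, Lemma 3 shows that every score is $(1+o(1))n/k$.

**Part 2.** Assume $c\le1$. Let $j=r$ if $k\ge c\rho$, and $j=r+1$ otherwise. In both cases $\lambda=d^j/n$ satisfies $c/k\le\lambda\le1/c$. Hence $kd^{j-1}=k\lambda n/d=o(n)$, and we may take $\ell=j-1$.

Condition on a stage $j-1$ at which all the sets $A_{j-1}(x)$ and $B_{j-1}(x)$ have size $\Theta(d^{j-1})$ and $|U_{j-1}|=(1-o(1))n$, as (5) provides. Drop the index $j-1$ from $A$ and $B$. For $w\in U_{j-1}$, let $Y_x$ be its contribution to $s_j(x)$. The set $B(x)$ is disjoint from every other $A(y)$, so Jensen's inequality gives
$$\mathbb EY_x\ge\frac{Q(|B(x)|)}{1+\sum_{y\ne x}p|A(y)|}=\Omega\Big(\frac\lambda{1+k\lambda}\Big)=\Omega\Big(\frac1k\Big).\tag{6}$$

Next let $u,v$ be players with $|B(u)|-|A(v)|=\Omega(d^{j-1})$. Let $J_x$ indicate that $R_w$ meets $A(x)$, and let $X=\sum_{x\ne u,v}J_x$. Then
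$$Y_u-Y_v=\frac{J_u-J_v}{1+X}.$$
The variable $J_u$ is at least the indicator that $R_w$ meets $B(u)$, which is independent of $X$. The variable $J_v$ is increasing in $R_w$, while $1/(1+X)$ is decreasing. By Harris's inequality [11], such a pair of functions of a $p$-random set has nonpositive covariance. Therefore
$$\mathbb E[Y_u-Y_v]\ge\big(Q(|B(u)|)-Q(|A(v)|)\big)\,\mathbb E\frac1{1+X}=\Omega\Big(\frac1k\Big).\tag{7}$$
For the last step, the first factor equals $(1-p)^{|A(v)|}\,Q(|B(u)|-|A(v)|)$, which is $\Omega(\lambda)$ because $\lambda\le1/c$. The second factor is at least $1/(1+O(k\lambda))$ by Jensen's inequality.

By Fact 1, each $s_j(x)$ is within $n^{2/3}=o(n/k)$ of its conditional mean, except with probability $2e^{-n^{1/3}/3}=e^{-\omega(H)}$. By (6), we then have $s_j(x)=\Omega(n/k)$ for all $x$. Since $pn/k=d/k\to\infty$, Lemma 3 shows that $U_j$ gives all players the same amount, up to $o(n/k)$.

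These conclusions hold whp for all placements at once. So we may choose a placement containing vertices $u,v$ with $\deg u-\deg v=\Omega(d)$, which exist by Fact 4. By (5), this pair satisfies the hypothesis of (7). Hence
$$\mathrm{score}(u)-\mathrm{score}(v)=s_j(u)-s_j(v)+o(n/k)=\Omega(n/k).\qquad∎$$
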